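\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{How many inputs determine the architecture of a multilayer perceptron?\\[1ex]
\large Combien d'entr\'ees d\'eterminent l'architecture d'un perceptron multicouche~?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\medskip

\noindent
A multilayer perceptron (MLP) with one hidden layer of at most $M$ hyperbolic tangent units is
observed, with Gaussian noise, at inputs that take only $N$ values in $\R^d$. If these are
$(2M-1)(d+2)+1$ generic points, penalized likelihood estimates the number of hidden units
consistently, whatever bound is imposed on the weights. We prove that this number is asymptotically
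optimal as $M+d\to\infty$, however the points are placed. With any fixed proportion fewer points,
two networks with exactly $M$ and $M-1$ units give the same law to the data. The size of their
weights may depend on the points; when the bound on the weights is prescribed, we show that more
than $(2M-1)d$ points are needed. The constant is a property of the transfer function: on the real
line, $\tanh$ with arbitrary weights needs about $6M$ inputs, while $4M-2$ suffice for $\arctan$.

\bigskip\noindent{\bf R\'esum\'e}\medskip

\noindent
Un perceptron \`a une couche cach\'ee d'au plus $M$ unit\'es $\tanh$ est observ\'e, avec un bruit
gaussien, en un nombre fini de points de $\R^d$. Pour estimer le nombre d'unit\'es quelle que soit
la borne impos\'ee aux poids, $(2M-1)(d+2)+1$ points g\'en\'eriques suffisent. Nous montrons que ce
nombre est asymptotiquement optimal lorsque $M+d\to\infty$, pour tout choix des points. Si la borne
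est fix\'ee \`a l'avance, il faut plus de $(2M-1)d$ points.

\section{Introduction}

We ask how many different input values are needed to estimate the number of hidden units of an MLP
consistently. Rynkiewicz \cite{Ryn} gives conditions for the consistency of penalized likelihood on
a compact parameter set, one of which is that the inputs have a positive density on all of $\R^d$.
For the hyperbolic tangent, we find how far this condition can be weakened. For networks with at
most $M$ units, the smallest support that serves for every bound on the weights has
$(1+o(1))(2M-1)(d+2)$ points as $M+d\to\infty$. For large $M$ this is twice the number of
parameters, in every dimension.

The upper bound is a dimension count due to Sontag \cite{Sontag02}, who showed that $2r+1$ generic
experiments identify an analytic model with $r$ parameters, and that this is sharp for a specially
built model. Our contribution is the lower bound for perceptrons. Xia and Xu \cite{Xia} construct
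$\bigl(\binom{4M}{2}(d-1)+1\bigr)2^{2M}$ points that identify all irreducible $\tanh$ networks with
$M$ units, and raise the problem of optimizing this number. For the related problem of recovering a
discrete measure from neural features, Amir et al.\ \cite{Amir} leave a factor two between their
upper and lower bounds. The topological bounds for regular maps \cite{Chisholm,BCCLZ} apply to our
question, but give at most $d+1$ points per unit where we obtain $d+2$. The interpolation theorems
of Sontag \cite{Sontag92} and of Madden and Thrampoulidis \cite{Madden} give, respectively, two
points per unit and about $d/2$ generic points per unit. To reach $d+2$, almost every parameter of
the network has to solve one real equation, on a set of points that we do not choose.

Here is the model. An MLP with $k$ hidden units is a function
\[
F_\theta(x)=\beta+\sum_{i=1}^k a_i\,\phi(b_i+w_i^Tx),\qquad x\in\R^d,
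\]
where $\theta=(\beta,(a_i,b_i,w_i)_{i\le k})$ has $k(d+2)+1$ real coordinates. For $B>1$ let
\[
\Theta_k(B)=\bigl\{\theta:\ |\beta|,|a_i|,|b_i|\le B,\quad 1/B\le\|w_i\|\le B\bigr\},\qquad
\Theta(B)=\bigcup_{1\le k\le M}\Theta_k(B).
\]
We observe i.i.d.\ pairs $(X_i,Y_i)$, $1\le i\le n$, where $Y_i-F_{\theta^0}(X_i)$ is independent of
$X_i$ and is centred Gaussian with known variance $\sigma^2$, and $\theta^0\in\Theta(B)$. The true
size $k^0$ is the least $k$ such that $F_{\theta^0}$ is represented in $\Theta_k(B)$.

A small support can hide the true size. For example, on $\{-1,0,1\}$ the network
$\tanh x+\tanh 2x$ equals a multiple of $\tanh x$. We call a nonempty finite set $\X\subset\R^d$ a
\emph{design}. It is \emph{ambiguous for $B$} if two parameters of $\Theta(B)$, with true sizes $M$
and $M-1$, give functions that agree on $\X$. When the inputs lie in $\X$, these parameters give the
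same law to the data. So, for every $n$, any estimator of $k^0$ is wrong with probability at least
$1/2$ under one of them.

\section{Identification of the architecture from finitely many inputs}

Let $l_n$ be the log-likelihood of the outputs given the inputs, and let $\hat k$ maximize
$\max_{\Theta_k(B)}l_n-\mathrm{pen}_n(k)$ over $1\le k\le M$. Our hypotheses are the following.
\begin{description}
\item[H-1:] $\phi=\tanh$. (The logistic function generates the same networks.)
\item[H-2:] The support of the law of $X_i$ is a design $\X=\{x_1,\dots,x_N\}$.
\item[H-3:] $\mathrm{pen}_n(k)/n\to0$, and $\mathrm{pen}_n(k)-\mathrm{pen}_n(k')\to\infty$ whenever $k>k'$.
\end{description}

\begin{theorem}\label{main}
Assume H-1 and H-2. Let $M\ge2$, $d\ge1$ and $m=2M-1$.
\begin{enumerate}
\item[(i)] If $N>m(d+2)$, then Lebesgue-almost every design has the following property: for every
$B>1$, every $\theta^0\in\Theta(B)$ and every penalty satisfying H-3, $\hat k\to k^0$ in probability.
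\item[(ii)] If $N\le md$, every design is ambiguous for every $B>1$.
\item[(iii)] For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $M+d\ge C_\eta$ and
\[
N\le(1-\eta)\,m(d+2),
\]
every design is ambiguous for all $B$ above a threshold that may depend on the design.
\end{enumerate}
\end{theorem}

\paragraph*{Proof}
Most of the work is for (iii). We first reduce the problem to the zeros of a single network. Unless
$B$ is mentioned, the parameters of an MLP are unrestricted.

We use the following result of Sussmann \cite{Sussmann}. If all $w_i\ne0$ and
$(b_i,w_i)\ne\pm(b_j,w_j)$ for $i\ne j$, then the constant $1$ and the functions
$\tanh(b_i+w_i^Tx)$ are linearly independent. Call a representation \emph{reduced} if it satisfies
these conditions and all $a_i\neq0$. Merging and deleting units turns any representation into a
reduced one. By linear independence, a reduced representation has the least possible number of units.

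\begin{lemma}\label{split}
Suppose that a nonzero MLP $H$ with at most $2M-1$ units vanishes on $\X$. Then $\X$ is ambiguous
for every $B>1$ such that a reduced representation of $H$ obeys the bounds defining $\Theta_k(B)$.
\end{lemma}

\noindent{\it Proof.}
The reduced representation has $s$ units, with $1\le s\le2M-1$. If $s$ is odd, write $H=F-G$, where
$F$ has the constant term and $(s+1)/2$ of the units, and $G$ has the other $(s-1)/2$. If $s$ is
even, share one unit between $F$ and $-G$ by halving its output weight, so that $F$ has
$s/2+1\le M$ units and $G$ has $s/2$. Now add the same new units to $F$ and $G$, within the bounds
and keeping both representations reduced, until $F$ has $M$ units. Then $G$ has $M-1$ units, and
$F=G$ on $\X$. \hfill$\square$

\paragraph*{Generic designs: proof of (i).}
We recall the argument of \cite{Sontag02}. The parameters $\theta$ with $m$ units such that
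$\beta^2+\sum a_i^2=1$ and $F_\theta\not\equiv0$ form a manifold of dimension $m(d+2)$. If
$F_\theta(x_j)=0$, analyticity gives a multi-index $\kappa_j$ with
\[
\partial_x^{\kappa_j}F_\theta(x_j)=0,\qquad \nabla_x\partial_x^{\kappa_j}F_\theta(x_j)\ne0 .
\]
For fixed $\kappa_1,\dots,\kappa_N$, the tuples $(\theta,x_1,\dots,x_N)$ satisfying these conditions
form a manifold of dimension $m(d+2)+N(d-1)<Nd$. Its projection to $\R^{Nd}$ is a null set, and
there are countably many choices of multi-indices. Hence almost every design is such that no
nonzero MLP with at most $m$ units vanishes on it.

Fix such a design. Let $n_j$ be the number of observations at $x_j$ and $\bar Y_j$ their mean. Up to
a term free of $\theta$, $l_n(\theta)$ equals $-Q_n(\theta)/2$, where
\[
Q_n(\theta)=\sigma^{-2}\sum_{j:\,n_j>0} n_j\bigl(\bar Y_j-F_\theta(x_j)\bigr)^2 .
\]
Given the inputs, $Q_n(\theta^0)$ is a chi-square variable with at most $N$ degrees of freedom.
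Since $Q_n\ge0$, we get $\sup l_n-l_n(\theta^0)=O_P(1)$, and H-3 gives $P(\hat k>k^0)\to0$. If
$k<k^0$ and $\theta\in\Theta_k(B)$, then $F_\theta-F_{\theta^0}$ is nonzero and has at most $m$
units, so it does not vanish on $\X$. By compactness and the law of large numbers,
$\min_{\Theta_k(B)}Q_n/n$ has a positive limit. By H-3, $P(\hat k<k^0)\to0$.

\paragraph*{Prescribed bounds: proof of (ii).}
Fix distinct $r_1,\dots,r_m\in[1/B,B]$. To a point $(\beta,v_1,\dots,v_m)$ of the unit sphere of
$\R\times(\R^d)^m$ associate
\[
H(x)=\beta+\sum_{i:\,v_i\ne0}\|v_i\|\tanh\bigl(r_i\,v_i^Tx/\|v_i\|\bigr).
\]
This representation is reduced and obeys the bounds, and $H\not\equiv0$. Restriction to $\X$ defines
a continuous odd map from a sphere of dimension $md$ to $\R^N$. If $N\le md$, it has a zero by the
Borsuk--Ulam theorem, and Lemma~\ref{split} applies.

\paragraph*{A large linear space of limits of networks.}
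We turn to (iii). Let $S(z)=z/(1+z)$. For $\gamma>0$, the function $aS(\gamma e^{w^Tx})$ is one
$\tanh$ unit plus a constant. When $\gamma$ is small, it is a series in the harmonics $e^{rw^Tx}$,
$r\ge1$. We shall choose the frequencies of the units so that almost all the harmonics that matter
fall on only two frequencies per unit. The output weight and the bias control these two
coefficients, and a small change of $w$ controls $d$ more.

\begin{lemma}\label{block}
For each $\eta>0$ there are a nonempty finite set $A$ of positive rationals, a prime $p$ with
$A\cap pA=\emptyset$, and an integer $m_0\le(1+\eta)|A|$ with the following property. Let $t$ be a
linear form on $\R^d$, and let $c=((y_\nu)_{\nu\in A\cup pA},(v_u)_{u\in A})$, with $y_\nu\in\R$ and
$v_u\in\R^d$, range over a compact set. For small $\eps>0$ there are MLPs $G_{\eps,c}$ with $m_0$
units, whose parameters are continuous in $c$, such that
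\begin{equation}\label{limit}
G_{\eps,c}(x)=\sum_{u\in A}\Bigl[(y_u+v_u^Tx)\,e^{ut(x)}+y_{pu}\,e^{put(x)}\Bigr]+O(\eps),
\end{equation}
uniformly in $c$ and uniformly for $x$ in compact sets.
\end{lemma}

\noindent{\it Proof. The frequencies.}
Take a prime $p\ge5$ and, by Bertrand's postulate, a prime $q$ with $p<q<2p$. Put $T=p^2-1$. Define
$h$ on the positive rationals by $h(uu')=h(u)+h(u')$ and
\[
h(2)=1,\qquad h(p)=p-1,\qquad h(q)=q-1,\qquad h(\ell)=0\ \text{ for every other prime }\ell .
\]
Since $rr'-1>(r-1)+(r'-1)$ for $r,r'\ge2$, every integer $r\ge1$ satisfies
\begin{equation}\label{gap}
r-h(r)-1\ge0,\quad\text{with equality exactly for } r\in\{1,2,p,q\}.
\end{equation}
Let $\mathcal P$ be the set of primes below $p^2$ other than $2,p,q$. For an integer $R\ge1$ put
\[
U=\Bigl\{2^i(q/p)^j\prod_{\ell\in\mathcal P}\ell^{\,i_\ell}:\ 0\le i,j\le p-2,\quad 0\le i_\ell<R\Bigr\}.
\]
Let $A$ be the subset of $U$ where $i,j\ge1$, and set
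\[
E=A\cup pA,\qquad E^+=\{ur:\ u\in U,\ r\in\{1,\dots,T\}\}\supset E .
\]
The exponents of $p$ and $q$ sum to $0$ on $U$ and to $1$ on $pU$, so $A\cap pA=\emptyset$. On $U$
we have $0\le h=i+j(q-p)\le p(p-2)$. Consequently
\begin{equation}\label{height}
h\ge0\ \text{ on }E^+,\qquad T-h(\nu)-1\ge1\ \text{ for }\nu\in E .
\end{equation}

We shall use $m_0=|U|+|E^+\setminus E|$ units. An integer $r<p^2$ has at most one prime factor in
$\{p,q\}$, counted with multiplicity, and all its exponents are at most
$g=\lfloor2\log_2p\rfloor$. Thus $E^+\subset U^+\cup pU^+$, where $U^+$ is defined like $U$ with the
upper limits $i\le p-2+g$, $j\le p-1$ and $i_\ell<R+g$. Hence $m_0\le3|U^+|-2|A|$, while
\[
\frac{|U^+|}{|A|}=\frac{(p-1+g)\,p}{(p-2)^2}\Bigl(1+\frac gR\Bigr)^{|\mathcal P|}.
\]
Choosing first $p$ and then $R$ large gives $m_0\le(1+\eta)|A|$.

\smallskip\noindent{\it Output weights and biases.}
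For bounded $\alpha_u\in\R$ and bounded $\gamma_u>0$, expand
$S(z)=\sum_{r=1}^T(-1)^{r-1}z^r+O(z^{T+1})$. Since $h\ge0$ on $U$, we obtain
\begin{equation}\label{expand}
\sum_{u\in U}\alpha_u\,\eps^{h(u)-T}S\bigl(\eps\gamma_ue^{ut}\bigr)
=\sum_{\nu\in E^+}\eps^{h(\nu)+1-T}\,C_\nu(\alpha,\gamma,\eps)\,e^{\nu t}+O(\eps),
\end{equation}
where
\[
C_\nu(\alpha,\gamma,\eps)=\sum_{\substack{u\in U,\ 1\le r\le T\\ ur=\nu}}
(-1)^{r-1}\alpha_u\gamma_u^{\,r}\,\eps^{\,r-h(r)-1}.
\]
By \eqref{gap}, $C_\nu$ is a polynomial, and only the terms with $r\in\{1,2,p,q\}$ remain at
$\eps=0$. For $u\in A$, both $u/2$ and $up/q$ belong to $U$. Comparing the exponents of $p$ and $q$
gives
\[
C_u(\alpha,\gamma,0)=\alpha_u\gamma_u-\alpha_{u/2}\gamma_{u/2}^2,\qquad
C_{pu}(\alpha,\gamma,0)=\alpha_u\gamma_u^{\,p}+\alpha_{up/q}\gamma_{up/q}^{\,q}.
\]
All these expressions vanish at the base point $\gamma_u=1$, $\alpha_u=(-1)^j$, where $j$ is the
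exponent of $q$ in $u$. Keep the variables indexed by $U\setminus A$ at their base values. If $A$ is
listed in increasing order, the Jacobian of $(C_u,C_{pu})_{u\in A}$ with respect to
$(\alpha_u,\gamma_u)_{u\in A}$, at the base point and $\eps=0$, is block triangular. Its diagonal
blocks are
\[
\begin{pmatrix}1&\alpha_u\\1&p\alpha_u\end{pmatrix},
\]
which are invertible. By \eqref{height}, $\eps^{T-h(\nu)-1}y_\nu\to0$ uniformly for $\nu\in E$. For
small $\eps$, the implicit function theorem therefore gives a solution of
\[
C_\nu(\alpha,\gamma,\eps)=\eps^{T-h(\nu)-1}y_\nu\qquad(\nu\in E)
\]
that is continuous in $c$ and tends uniformly to the base point. With this choice, the coefficient
of $e^{\nu t}$ in \eqref{expand} is $y_\nu$ for each $\nu\in E$.

For $\nu\in E^+\setminus E$, call the coefficient $z_\nu$. It is $O(\eps^{1-T})$ by \eqref{height}.
We remove it with one more unit,
\[
-z_\nu\,\eps^{-T}S\bigl(\eps^Te^{\nu t}\bigr)=-z_\nu e^{\nu t}+O(\eps).
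\]
We now have $m_0$ units whose sum is $\sum_{\nu\in E}y_\nu e^{\nu t}+O(\eps)$.

\smallskip\noindent{\it Input weights.}
In the unit of \eqref{expand} indexed by $u\in A$, replace $ut(x)$ by $ut(x)+\delta_u^Tx$, where
\[
\delta_u=\eps^{T-h(u)-1}\,v_u/(\alpha_u\gamma_u)=O(\eps),
\]
and leave all other parameters unchanged. When $\zeta$ and $s$ are $O(\eps)$,
\[
S(\zeta e^s)-S(\zeta)=\frac{\zeta(e^s-1)}{(1+\zeta)(1+\zeta e^s)}=\zeta s\,(1+O(\eps)).
\]
Taking $\zeta=\eps\gamma_ue^{ut(x)}$ and $s=\delta_u^Tx$, we see that the unit changes by
$(v_u^Tx)\,e^{ut(x)}(1+O(\eps))$. This proves \eqref{limit}. \hfill$\square$

\paragraph*{Restriction to an arbitrary design.}
The limits in \eqref{limit} have $(d+2)|A|$ free coefficients. We shall add many copies of them,
with $t$ replaced by multiples $\rho_lt$, and we must show that little rank is lost on the design.
The design may have many points on lines, planes or lattices, and the frequencies within one copy
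cannot be moved separately. The next two lemmas handle these difficulties. Their hypothesis is the
matroid partition condition of Edmonds \cite{Edmonds}. Their proofs borrow the splitting of the
Horace method \cite{Hirschowitz} and the degenerations used for secant varieties by Draisma
\cite{Draisma}; see also \cite{BC} for related rank estimates with a bounded loss.

For a space $P\subset\R^\X$ of functions and a subset $I\subset\X$, let $r_P(I)$ be the dimension of
the restriction of $P$ to $I$. Let $P_I$ be the subspace of functions that vanish on $I$. Then
\begin{equation}\label{contract}
r_{P_I}(J)=r_P(I\cup J)-r_P(I).
\end{equation}

\begin{lemma}\label{one}
Let $\X$ be a finite set, $t:\X\to\R$ injective, $P\subset\R^\X$ a space of dimension at most $D$,
and $K\ge0$ an integer. Suppose that $|I|\le K\,r_P(I)$ for all $I\subset\X$. If $L\ge K+D^2$, then
\[
e^{\rho_1t}P+\dots+e^{\rho_Lt}P=\R^\X\qquad\text{for almost every }\rho\in\R^L .
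\]
\end{lemma}

\noindent{\it Proof.}
The relevant minors are analytic in $\rho$, so it suffices to find one such $\rho$. We use induction
on $|\X|$, the empty set being trivial. We may assume that $D=\dim P$; then $K,D\ge1$.

Suppose first that some $I$ has $0<r_P(I)<D$ and $|I|>(K-1)r_P(I)$. Enlarge $I$ to the common zero
set of $P_I$. This does not change $r_P(I)$, and $I$ is a nonempty proper subset of $\X$. A nonempty
$J\subset\X\setminus I$ has $r_{P_I}(J)\ge1$, and by \eqref{contract}
\[
|J|\le K\,r_P(I\cup J)-(K-1)r_P(I)=K\,r_{P_I}(J)+r_P(I)\le(K+D)\,r_{P_I}(J).
\]
Apply the induction hypothesis to $P$ on $I$, and to $P_I$ on $\X\setminus I$. The latter is
allowed because $\dim P_I\le D-1$ and $K+D+(D-1)^2\le L$. For almost every $\rho$, the sum
restricts onto $\R^I$ and contains all functions that vanish on $I$. So it equals $\R^\X$.

Otherwise, $|I|\le(K-1)r_P(I)$ whenever $r_P(I)<D$. Gaussian elimination gives a basis
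$f_1,\dots,f_D$ of $P$ and distinct points $\xi_1,\dots,\xi_D$ such that $f_j(\xi_j)=1$ and
$f_j(x)=0$ whenever $t(x)>t(\xi_j)$. The set $\X'=\X\setminus\{\xi_1,\dots,\xi_D\}$ has at most
$(K-1)D$ points, so it satisfies the hypothesis with $K-1$. By induction, we can fix
$\rho_1,\dots,\rho_{L-1}$ so that the sum of the first $L-1$ spaces restricts onto $\R^{\X'}$. As
$\rho_L\to\infty$, the function $e^{\rho_L(t-t(\xi_j))}f_j$ tends to the indicator of $\xi_j$.
Spanning is an open condition, so the whole sum is $\R^\X$ for large $\rho_L$. \hfill$\square$

\begin{lemma}\label{many}
Let $\X$ be a finite set and $t:\X\to\R$ injective. Let $\nu_1,\dots,\nu_s$ be distinct nonzero
reals, and $P^1,\dots,P^s\subset\R^\X$ spaces of dimension at most $D$. Write $r_i=r_{P^i}$. Suppose
that, for an integer $K$,
\[
|I|\le K\sum_{i=1}^s r_i(I)\qquad\text{for all }I\subset\X .
\]
Then, with $L=K+D^2$, there is $\rho\in\R^L$ such that
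$\sum_{l=1}^L\sum_{i=1}^se^{\rho_l\nu_it}P^i$ has codimension at most $(sD)^2$ in $\R^\X$.
\end{lemma}

\noindent{\it Proof.}
We divide the points among the spaces $P^i$ by means of a potential. For $\psi\in\R^\X$ put
$\omega_i=\nu_it-\psi$ and
\[
\Phi(\psi)=\sum_{x\in\X}\psi(x)+K\sum_{i=1}^s\int_0^\infty r_i(\{\omega_i>a\})\,da .
\]
Let $\tau=\max_{i,x}|\nu_it(x)|$. Each set $\{\omega_i>a\}$ contains $\{-\tau-\psi>a\}$. By the
hypothesis, the second term is thus at least $\sum_x(-\tau-\psi(x))^+$, so $\Phi\ge-\tau|\X|$. Also,
$\R^\X$ is a finite union of closed polyhedra on each of which $\Phi$ is affine. Hence $\Phi$
attains its minimum. Fix a minimizer $\psi$.

Lower $\psi$ by a small $\delta>0$ on a set $I$. The first term of $\Phi$ falls by $\delta|I|$. The
$i$th integrand changes only on the intervals $[a,a+\delta)$, where $a$ is a value of $\omega_i$.
Minimality therefore gives
\begin{equation}\label{optimal}
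|I|\le K\sum_{i=1}^s\ \sum_{a\in\omega_i(\X)}
\Bigl[r_i\bigl(\{\omega_i>a\}\cup(I\cap\{\omega_i=a\})\bigr)-r_i(\{\omega_i>a\})\Bigr].
\end{equation}
Call $(i,a)$ a \emph{critical level} if $r_i(\{\omega_i\ge a\})>r_i(\{\omega_i>a\})$, and say that
$x$ lies on it if $\omega_i(x)=a$. Each $i$ has at most $D$ critical levels, and only critical
levels contribute to \eqref{optimal}. Taking $I=\{x\}$ shows that every point lies on a critical
level. Two distinct levels share at most one point, because
$\omega_i-\omega_j=(\nu_i-\nu_j)t$ is injective for $i\ne j$.

Discard the points that lie on more than one critical level; there are at most $(sD)^2$ of them. The
remaining set $\X'$ is partitioned into the sets $\X_{i,a}=\X'\cap\{\omega_i=a\}$, with $(i,a)$
critical. Let $P^{i,a}$ be the space of functions in $P^i$ that vanish on $\{\omega_i>a\}$. For
$I\subset\X_{i,a}$, only the level $(i,a)$ contributes to \eqref{optimal}, and \eqref{contract}
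gives $|I|\le K\,r_{P^{i,a}}(I)$. By Lemma~\ref{one} with $\nu_it$ in place of $t$, we can choose a
single $\rho\in\R^L$ such that, for every critical level, $\sum_le^{\rho_l\nu_it}P^{i,a}$ restricts
onto $\R^{\X_{i,a}}$.

Now add the same number $\lambda$ to every $\rho_l$. For $f\in P^{i,a}$ we have, on $\X'$,
\[
e^{-\lambda a}\,e^{-\lambda\psi}\,e^{(\rho_l+\lambda)\nu_it}f
=e^{\lambda(\omega_i-a)}\,e^{\rho_l\nu_it}f
\ \longrightarrow\ \mathbf 1_{\X_{i,a}}\,e^{\rho_l\nu_it}f\qquad(\lambda\to\infty).
\]
These limits span $\R^{\X'}$. The factor $e^{-\lambda a}$ is a scalar, and multiplication by
$e^{-\lambda\psi}$ is an invertible map that does not depend on $i$, $a$ or $l$. So the spaces
$e^{(\rho_l+\lambda)\nu_it}P^i$ together restrict onto $\R^{\X'}$ for large $\lambda$.
\hfill$\square$

\paragraph*{Exact interpolation.}
For a nonempty $I\subset\R^d$, let $\dim I$ be the dimension of its affine hull.

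\begin{lemma}\label{interp}
For all $\eta>0$ and $d\ge1$ there is a constant $C(\eta,d)$ with the following property. Suppose
that a design $\X\subset\R^d$ satisfies $|I|\le\mu\,(\dim I+2)$ for every nonempty $I\subset\X$.
Then every function on $\X$ is the restriction of an MLP with at most $(1+\eta)\mu+C(\eta,d)$ units.
\end{lemma}

\noindent{\it Proof.}
Take $A,p,m_0$ from Lemma~\ref{block}, and a linear form $t$ that is injective on $\X$. Attach the
space of affine functions to each frequency in $A$, and the space of constants to each frequency in
$pA$. On a nonempty $I$, the ranks of these spaces sum to $|A|(\dim I+2)$. So Lemma~\ref{many}
applies with $s=2|A|$, $D=d+1$ and $K=\lceil\mu/|A|\rceil$. It gives $L=K+D^2$ linear forms
$\rho_lt$ for which the limits in \eqref{limit} span a subspace of $\R^\X$ of codimension at most
$(sD)^2$. Single units span $\R^\X$, since they approximate on $\X$ the step functions
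$\operatorname{sign}(t-a)$ with $a\notin t(\X)$. Hence at most $(sD)^2$ fixed units complete the span.

Choose the coefficients $c_1,\dots,c_L$ of the $L$ limits, and the output weights of these extra
units, as linear functions of $y\in\R^\X$, in such a way that the total equals $y$ on $\X$. Replace
each limit by its approximation $G_{\eps,c_l}$, and let $\Psi_\eps(y)\in\R^\X$ be the values of the
resulting MLP. On the closed unit ball around a target $y^*$, the map $\Psi_\eps$ is continuous and
tends uniformly to the identity. For small $\eps$, the map $y\mapsto y^*+y-\Psi_\eps(y)$ sends this
ball into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\eps(y)=y^*$. The number
of units is at most
\[
Lm_0+(sD)^2\le(1+\eta)\mu+(1+D^2)m_0+(sD)^2,
\]
and the last two terms depend only on $\eta$ and $d$. \hfill$\square$

\paragraph*{Proof of (iii).}
A design with too many points in an affine subspace is costly to interpolate, but a projection
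collapses those points to one. Among all linear surjections $\pi:\R^d\to\R^{d'}$ with
$1\le d'\le d$, choose one that minimizes
\[
\mu_0=\frac{|\pi(\X)|}{d'+2}.
\]
The identity map shows that $\mu_0\le N/(d+2)$. Let $I\subset\pi(\X)$ be nonempty, with $\dim I=j$.
If $j=d'$, then $|I|\le\mu_0(j+2)$. If $j<d'$, project further along the direction of the affine
hull of $I$. By minimality,
\[
\mu_0(d'-j+2)\le|\pi(\X)|-|I|+1,\qquad\text{that is,}\qquad |I|\le\mu_0\,j+1 .
\]
Add to $\pi(\X)$ a new point $x_0\in\R^{d'}$. Every nonempty subset $I$ of the enlarged design
satisfies
\[
|I|\le\mu_0(\dim I+2)+2\le(\mu_0+1)(\dim I+2).
\]
Lemma~\ref{interp} gives an MLP equal to $0$ on $\pi(\X)$ and to $1$ at $x_0$. Composing it with
$\pi$, we obtain a nonzero MLP that vanishes on $\X$ and has at most
\begin{equation}\label{count}
(1+\eta)\Bigl(\frac N{d+2}+1\Bigr)+\max_{d'\le d}C(\eta,d')
\end{equation}
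units.

Let $N\le(1-\eta)m(d+2)$. If $d+2\ge2/\eta$, then $N\le md$ and (ii) applies. For the finitely many
other values of $d$, the number \eqref{count} is at most $(1-\eta^2)m$ plus a constant depending
only on $\eta$. This is at most $m$ when $M$ is large, and Lemma~\ref{split} completes the proof.
\hfill$\blacksquare$

\bigskip
The same argument answers the question of Xia and Xu \cite{Xia} to first order. The statements
above about networks with $m$ units that vanish on a design do not use the parity of $m$. A nonzero
network with at most $2M$ units is the difference of two reduced networks with exactly $M$ units,
by the construction of Lemma~\ref{split}, with one unit shared when their number is odd. So the
smallest design that distinguishes all such networks, with unrestricted weights, has
$(1+o(1))\,2M(d+2)$ points as $M+d\to\infty$. For large $M$, counting the units therefore takes
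asymptotically as many distinct inputs as identifying the function.

No argument valid for all sigmoids can give (iii). Take $d=1$ and $\phi=\arctan$. The derivative of
a nonconstant network with $m$ units is a nonzero rational function whose numerator has degree at
most $2m-2$. By Rolle's theorem, the network has at most $2m-1$ zeros. The proof of (i) then shows
that $\hat k$ is consistent on \emph{every} design with $4M-2$ points, while $\tanh$ requires
$(6+o(1))M$ points if the design is to serve for all $B$.

We have not tried to optimize $C_\eta$, which our construction makes very large. When $B$ is fixed
before the design is chosen, Theorem~\ref{main} places the least number of inputs between
$(2M-1)d+1$ and $(2M-1)(d+2)+1$. These bounds are equivalent as $d\to\infty$; for fixed $d$ and
fixed $B$ we do not determine the constant.

\end{document}
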